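\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\def\calA{\mathcal{A}}
\def\calP{\mathcal{P}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\begin{document}

\title{Self-calibrating beta-quantization for spectral super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that beta-quantization remains highly accurate for spectral super-resolution when the amplifier in its feedback loop has a small unknown nonlinearity, because a sparse spectrum lets the decoder calibrate the circuit from the quantized data alone. More precisely, consider a measure of unit total variation whose atoms have moduli at least $\rho_0$ and uniformly random phases and locations. Its first $M$ Fourier coefficients enter a beta-quantizer with randomized resets and comparator offsets. This is either a noise-shaping quantizer with $K\ge128$ levels or a one-bit quantizer that ignores its input between resets. The amplifier may be distorted by any analytic function whose size is below a tolerance depending on $\rho_0$ and $K$, but not on $M$. With probability tending to one, a sequence of linear programs recovers the measure to accuracy $\exp(-c\sqrt{M/\log M})$, and small bounded noise adds only a proportional error. For the one-bit quantizer, no decoder and no choice of resets can guarantee better than $\exp(-C\sqrt{M\log M})$. In contrast, the existing exponential guarantees for beta-quantization assume an exactly linear amplifier.
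\end{abstract}

\section{Introduction}

Every analog-to-digital converter is built from parts that differ from their design. A claim of high accuracy therefore has to say which parts must be precise. The beta-encoder repeatedly rounds its state and amplifies the rounding error by a factor $\beta>1$. It is exponentially accurate even if its comparator is imprecise \cite{ddgv}. Its amplifier enjoys no such tolerance: the decoder has to know it as precisely as it wants to know the signal.

This paper studies that difficulty in spectral super-resolution, where the unknown is an atomic measure on $\T=\R/\Z$ and the data are its Fourier coefficients,
\begin{equation}\label{eq:mu}
\mu=\sum_{j=1}^S a_j\delta_{t_j},\qquad y_k=\sum_{j=1}^S a_je^{-2\pi ikt_j},\qquad k=0,\dots,M-1 .
\end{equation}
G\"unt\"urk and Li \cite{gl19,gl22} adapted distributed noise-shaping beta-quantization \cite{cg} to this problem. For separated measures, with $K$ levels and oversampling ratio $\lambda$, they obtained accuracy $K^{-\lambda/2}$ and later $K^{-\lambda}$, up to polynomial factors. These rates presuppose that the amplifier is linear, and its gain known, to the same exponential precision.

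Errors in finitely many linear parameters are well understood. Daubechies and Y{\i}lmaz \cite{dy} recover an unknown $\beta$ from the output bits. The golden ratio encoder \cite{dgwy} replaces the multiplier by exact additions, and Ward \cite{ward} calibrates its leaky version. A nonlinear amplifier is different in kind. The unknown is a function, and for the classical encoder it cannot be identified from any amount of output unless something is known about the input (Section~\ref{sec:review}). Circuit designers estimate low-order distortion by statistical methods \cite{mb,pg}. We know of no guarantee of super-polynomial accuracy over an infinite-dimensional class of distortions.

Our main result is that spectral sparsity supplies the missing information. We consider two encoders: the noise-shaping recursion of \cite{gl19} with at least $128$ levels, and a one-bit encoder whose two branches are distorted independently of each other. Both are reset at random times, and their comparators are briefly offset after each reset. For all sufficiently small analytic distortions, a decoder that sees no test signal recovers a typical $\mu$ to accuracy
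\[
\exp\big(-c\sqrt{M/\log M}\big)
\]
(Theorem~\ref{thm:main}). If the inverse amplifier is a polynomial of known degree, the accuracy improves to $\exp(-cM/\log M)$. For the one-bit encoder with analytic distortion, the rate $\exp(-M^{1/2+o(1)})$ is optimal (Theorem~\ref{thm:lower}). That encoder also ends up calibrated for arbitrary inputs (Corollary~\ref{cor:cal}).

The result has the following restrictions. We assume $\|\mu\|_{TV}=1$, which fixes the scale, and $|a_j|\ge\rho_0$. ``Typical'' refers to uniformly random phases and locations. The constants and the tolerance for distortion depend on $\rho_0$ and $K$, and we do not optimize them. The multi-level encoder needs exact levels and exact adders, and we do not prove optimality for it.

Several ingredients have precedents. Sinusoids have long been used to measure the nonlinearity of converters \cite{dlh}. Random switching between two residue characteristics appears in \cite{mb}, and sparsity is used to calibrate linear sensor gains in \cite{gcd}.

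Section~\ref{sec:review} reviews beta-quantization and the obstruction to calibrating it. Section~\ref{sec:method} describes the encoders and the decoder, Section~\ref{sec:error} analyzes their error, and Section~\ref{sec:lower} proves the lower bound.

\section{A review of beta-quantization and its calibration}
\label{sec:review}

Let $\calA=\delta\{-K+1,-K+3,\dots,K-1\}$. On a chain of real samples $x_0,\dots,x_{\lambda-1}$, the ideal noise-shaping beta-quantizer computes
\[
w_0=x_0,\qquad q_k=\operatorname{round}_{\calA}(w_k),\qquad w_{k+1}=\beta(w_k-q_k)+x_{k+1}.
\]
The recursion telescopes:
\begin{equation}\label{eq:telescope}
\sum_{k<\lambda}\beta^{-k}(x_k-q_k)=\beta^{1-\lambda}(w_{\lambda-1}-q_{\lambda-1}).
\end{equation}
The method of \cite{gl19} runs $m=M/\lambda$ interleaved chains. It rests on the observation that the resulting weighted sums of the $y_k$ are Fourier coefficients of a measure with the same support as $\mu$. If the amplifier is off by $\eta$, then \eqref{eq:telescope} holds only up to $O(\eta)$, however large $\lambda$ is. We will use it only to initialize the decoder.

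The classical beta-encoder omits the term $x_{k+1}$ and iterates the maps $\Phi_q(w)=\beta(w-q)$. Let $\Gamma$ be an analytic map close to the identity. On the input $\Gamma(x_0)$, the distorted encoder with branches
\begin{equation}\label{eq:conj}
\Gamma\circ\Phi_q\circ\Gamma^{-1}
\end{equation}
can pass through the states $\Gamma(w_k)$ and emit the same digits $q_k$, with only small comparator errors. So no decoder can tell $x_0$ from $\Gamma(x_0)$, no matter how many conversions it observes.

The way out is that a nonlinear function of a generic sum of $S$ sinusoids is not again such a sum. The task is to use this fact stably. Only about $\sqrt M$ samples can be converted at full precision, and each conversion passes through the unknown amplifier about $\sqrt M$ times.

\section{Proposed quantization method}
\label{sec:method}

We describe the channel for $x_k:=\operatorname{Re}y_k$. The imaginary parts use a second circuit with the same schedule and its own imperfections. There are two encoders:
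\[
\begin{array}{lllll}
\text{Encoder A (noise-shaping):}& K\ge128,&\delta=2/K,&\iota=1,&n=1;\\
\text{Encoder B (one-bit):}& K=2,&\delta=1/2,&\iota=0,&n=10.
\end{array}
\]
In both, the nominal gain is $\beta:=3/(4\delta)$, so that $\beta^n\ge48$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\rho_0$ and $K$. Note that $S\le1/\rho_0$.

Let $M=m\lambda$. For $\ell=0,\dots,m-1$, draw a \emph{reset time} $k_\ell$ uniformly from $\{\ell\lambda,\dots,\ell\lambda+\lambda-1\}$. \emph{Run} $\ell$ consists of the times $k_\ell\le k<k_{\ell+1}$, where $k_m:=M$. We call it \emph{long} if $k_\ell-\ell\lambda<\lambda/2$. For each run, draw a \emph{pattern} uniformly from $\{\pm3/20\}^n$. It gives the offsets $o_k$ for the first $n$ steps of the run, and $o_k=0$ afterwards. These draws are independent of each other and of $\mu$. They form the \emph{schedule}, which the decoder knows.

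The circuit computes
\begin{equation}\label{eq:rec}
\begin{aligned}
w_k&=\begin{cases}x_k+z_k,&\text{if $k$ is a reset time},\\ v_{k-1}+\iota x_k+z_k,&\text{otherwise},\end{cases}\\
q_k&=\operatorname{round}_{\calA}(w_k+\delta o_k+\delta e_k),\\
v_k&=u_k+\varphi_{q_k}(u_k),\qquad u_k:=\beta(w_k-q_k).
\end{aligned}
\end{equation}
We call the circuit \emph{$(\eta,\sigma)$-admissible} if the following hold.
\begin{itemize}
\item Each distortion $\varphi_q$ is analytic and bounded by $\eta$ on the disc $|u|<3$, and real on the real axis. For Encoder A it does not depend on $q$.
\item The comparator errors satisfy $|e_k|\le1/20$ and the noise satisfies $|z_k|\le\sigma$. Both may be adversarial.
\end{itemize}
We always take $\sigma\le\eta\le10^{-3}$. For Encoder B the two functions $\varphi_q$ are unrelated, so the model also covers errors in the levels and a nonlinear subtractor.

A \emph{stage} consists of $n$ consecutive steps of \eqref{eq:rec}, say from time $k$. It has an input $X=w_k$, a word $\omega=(q_k,\dots,q_{k+n-1})$ and an output $V=v_{k+n-1}$. A long run begins with $J:=\lfloor\lambda/(2n)\rfloor$ consecutive stages. A \emph{plain stage} is any triple $(X,\omega,V)$ with $|X|\le0.92+\iota$ that the given amplifiers can produce with zero offsets and some admissible $e_k,z_k$.

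\begin{lemma}\label{lem:stage}
In every run and every plain stage, $|v_k|\le0.91$, and $|w_k-q_k|\le1.05\,\delta$ whenever $o_k=0$. In particular, all stages of a run after the first are plain. For each word $\omega$ there is a function
\begin{equation}\label{eq:G}
G_\omega(v)=\sum_{i=1}^n\beta^{1-i}\omega_i+\beta^{-n}v+p_\omega(v),\qquad p_\omega(v)=\sum_{i\ge0}p_{\omega,i}v^i,\quad p_{\omega,i}\in\R,\quad |p_{\omega,i}|\le2\eta\,2^{-i},
\end{equation}
such that all these stages satisfy $X=G_\omega(V)+O(\sigma)$. On $[-1,1]$ we have $c\le G_\omega'\le\kappa:=1/40$. For Encoder A, $p_\omega$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
If $|w_k|\le(K+0.05)\delta$, then $|w_k-q_k|\le(1.05+|o_k|)\delta\le1.2\delta$. Hence $|u_k|\le0.9$ and $|v_k|\le0.91$. The hypothesis on $w_k$ holds at a reset and whenever $|w_k|\le0.92+\iota$, so it propagates.

By Rouch\'e's theorem, $u\mapsto u+\varphi_q(u)$ has an analytic inverse $v\mapsto v+\psi_q(v)$ on $|v|<2$, with $|\psi_q|\le\eta$. Thus $w_k=g_{q_k}(v_k)$, where
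\[
g_q(v):=q+\big(v+\psi_q(v)\big)/\beta .
\]
For Encoder B, $g_q$ maps both the disc $|v|<2$ and the interval $[-1.6,1.6]$ into themselves. So for either encoder we may define $G_\omega:=g_{\omega_1}\circ\dots\circ g_{\omega_n}$ on that disc. Then $|p_\omega|\le\eta\sum_{i\ge1}\beta^{-i}\le2\eta$, and Cauchy's estimate gives \eqref{eq:G}.

On $[-1.6,1.6]$ we have $|\beta g_q'-1|\le3\eta$. This gives the lower bound on $G_\omega'$ and the error term $O(\sigma)$. Finally, the coefficient bounds alone imply $|G'_\omega|\le1/48+4\eta\le\kappa$ on $[-1,1]$.
\end{proof}

The decoder estimates $\mu$ and the functions $p_\omega$ together. Let $\calP$ be the set of families $\hat p=(\hat p_\omega)$ of real polynomials of degree at most $m$ that obey the coefficient bounds in \eqref{eq:G}. For Encoder A we also require that $\hat p_\omega$ not depend on $\omega$. The corresponding functions $\hat G_\omega$ are $\kappa$-Lipschitz on $[-1,1]$.

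Write $a_j=\rho_je^{i\alpha_j}$ and $\alpha_j'=\alpha_j-2\pi Mt_j$. We describe $\mu$ by $\xi=(\rho,\alpha,\alpha')\in\R^{3S}$, so that
\[
x_k=x_k(\xi):=\sum_{j=1}^S\rho_j\cos\theta_{k,j},\qquad \theta_k:=(1-k/M)\,\alpha+(k/M)\,\alpha' .
\]
The whole method is as follows.

\smallskip\noindent{\bf Parameters known to the decoder:}
\begin{itemize}
\item the type of encoder, $K$, $M=m\lambda$ and the schedule,
\item the bounds $\rho_0$ and $\eta$, and the normalization $\|\mu\|_{TV}=1$.
\end{itemize}

\noindent{\bf Encoding stage:}
\begin{itemize}
\item Apply \eqref{eq:rec} to the real and imaginary parts of $y$.
\end{itemize}

\noindent{\bf Decoding stage, initialization:}
\begin{itemize}
\item Form $\sum_k\beta^{k_\ell-k}q_k$ over run $\ell$ in both channels, and combine the two sums into a complex number $\tilde y_\ell$.
\item Evaluate $P(t):=m^{-1}\sum_\ell\tilde y_\ell e^{2\pi ik_\ell t}$ on a uniform grid of $\lceil M/\eta\rceil$ points.
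\item Repeatedly pick a maximizer $\hat t_j$ of $|P|$ among the grid points farther than $M^{-1/2}/2$ from all earlier picks. Stop when this maximum is below $\rho_0/2$.
\item Put $\hat a_j=P(\hat t_j)/W(\hat t_j)$, where $W(t):=(1-\iota\beta^{-1}e^{-2\pi it})^{-1}$, and rescale so that $\sum_j|\hat a_j|=1$. This defines $\hat\xi$. Set $\hat p=0$.
\end{itemize}

\noindent{\bf Decoding stage, refinement (repeated $\lambda$ times):}
\begin{itemize}
\item For each long run $\ell$, with words $\omega^1,\dots,\omega^J$, set $\hat V^J=0$ and compute
\begin{equation}\label{eq:back}
\hat V^i=\operatorname{clip}_{[-1,1]}\Big(\hat G_{\omega^{i+1}}(\hat V^{i+1})-\iota\,x_{k_\ell+in}(\hat\xi)\Big),\qquad i=J-1,\dots,1 .
\end{equation}
Write $\omega(\ell):=\omega^1$ and $\hat V_\ell:=\hat V^1$.
\item Replace $(\hat\xi,\hat p)$ by a solution $(\xi^+,p^+)$ of the linear program
\begin{equation}\label{eq:LP}
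\min_{\sum_j\rho^+_j=1,\ p^+\in\calP}\ \max_{\ell\text{ long}}\ \Big|x_{k_\ell}(\hat\xi)+\nabla x_{k_\ell}(\hat\xi)\cdot(\xi^+-\hat\xi)-G^+_{\omega(\ell)}(\hat V_\ell)\Big| .
\end{equation}
\end{itemize}
The output $\tilde\mu=\sum_j\tilde a_j\delta_{\tilde t_j}$ is the measure described by the last $\hat\xi$. Each program has $O(m)$ variables and constraints.

\section{Error analysis}
\label{sec:error}

\begin{theorem}\label{thm:main}
Fix $0<\rho_0\le1$ and one of the two encoders. There are $\eta,c,C>0$, depending only on $\rho_0$ and $K$, with the following property. Let $\rho_1,\dots,\rho_S\ge\rho_0$ sum to one, and let the phases $\alpha_j$ and the locations $t_j$ be independent and uniformly distributed. Let $M=m\lambda$ with $m\ge C\log M$ and $\lambda\ge C$. Then with probability at least
\[
1-CM^{-1/2}-\frac{Cm^2}{M\log^2M}
\]
over $\mu$ and the schedule, the following holds for all $\sigma\le\eta$ and all $(\eta,\sigma)$-admissible circuits. The decoder returns $S$ atoms, and after relabeling
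\begin{equation}\label{eq:main}
\max_j\Big(|\tilde a_j-a_j|+M|\tilde t_j-t_j|_\T\Big)\le C\big(\sigma+e^{-c\lambda}+e^{-cm/\log M}\big).
\end{equation}
Suppose in addition that the inverse branches $g_q$ are polynomials of degree at most $d$, that $\calP$ is defined with degree $d^n$ in place of $m$, and that $m\ge C_d\log M$ for a suitable $C_d=C(d,\rho_0,K)$. Then the last term in \eqref{eq:main} can be omitted.
\end{theorem}

Take $m=\lceil\sqrt{M\log M}\,\rceil$ and discard fewer than $m$ samples so that $m$ divides their number. The error is then $O(\sigma+\exp(-c\sqrt{M/\log M}))$, with probability $1-O(1/\log M)$. In the polynomial case, $m=\lceil C_d\log M\rceil$ gives $O(\sigma+\exp(-c_dM/\log M))$.

The proof shows that refinement is a contraction. Errors in $\hat p$ reach \eqref{eq:LP} only through $\hat V_\ell$, where they are damped by $\kappa$. It therefore suffices to show that \eqref{eq:LP} amplifies errors by a small enough absolute constant.

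We measure an increment $\zeta=(\gamma,b,b')$ of $\xi$ by
\[
\|\zeta\|:=\sum_j|\gamma_j|+\max\Big(\sum_j\rho_j|b_j|,\ \sum_j\rho_j|b_j'|\Big),
\]
where the $\rho_j$ are the true moduli. Then $|x_k(\xi+\zeta)-x_k(\xi)|\le\|\zeta\|$, and the left side of \eqref{eq:main} is $O(\|\hat\xi-\xi\|)$.

\subsection{Initialization}

\begin{lemma}\label{lem:init}
Let $\eta$ be sufficiently small, and let $m/\log M$ and $\lambda$ be sufficiently large in terms of $\eta$. With probability at least $1-CM^{-1/2}$, for every admissible circuit, the initialization finds $S$ atoms, and $\|\hat\xi-\xi\|\le C\sqrt\eta$ for suitable labels and real representatives of $\alpha_j,t_j$.
\end{lemma}

\begin{proof}
Let $D(t)=M^{-1}\sum_{k<M}e^{2\pi ikt}$. With the stated probability, the $t_j$ are $M^{-1/2}$-separated and
\[
\sup_t\Big|\frac1m\sum_\ell e^{2\pi ik_\ell t}-D(t)\Big|\le\eta,\qquad \frac1m\sum_\ell\beta^{-(k_{\ell+1}-k_\ell)}\le\eta .
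\]
The first average has mean $D(t)$, so the first bound follows from Hoeffding's inequality on a grid of $O(M/\eta)$ points. The terms of the second average are at most $\beta^{-((\ell+1)\lambda-k_\ell)}$. These variables are independent with mean at most $2/\lambda$, so Hoeffding's inequality applies again.

Within a run, \eqref{eq:rec} gives $q_k=w_k-\beta^{-1}w_{k+1}+\iota\beta^{-1}x_{k+1}+O(\eta)$. Telescoping as in \cite{gl19}, and writing $a_j^W:=a_jW(t_j)$, we get
\[
\tilde y_\ell=\sum_ja_j^We^{-2\pi ik_\ell t_j}+O\big(\eta+\beta^{-(k_{\ell+1}-k_\ell)}\big),
\qquad\text{so}\qquad
P(t)=\sum_ja^W_jD(t-t_j)+O(\eta).
\]
Here $|a_j^W|\ge0.9\rho_0$. We use the standard bounds
\[
|D(t)|\le\frac1{2M|t|_\T},\qquad |D(t)|\le1-c\min(1,M^2|t|_\T^2),\qquad|D(t)-1|\le\pi M|t|_\T .
\]

Suppose that the earlier picks are within $C\sqrt\eta/M$ of distinct atoms and that some atom has not been found. At any grid point $t$ still available, $P(t)=a_j^WD(t-t_j)+O(\eta)$, where $t_j$ is the nearest atom not yet found. The grid point nearest to $t_j$ is also available, and there $|P|\ge|a_j^W|-C\eta>\rho_0/2$. So the search continues, and the maximizer $t$ satisfies $|D(t-t_j)|\ge1-C\eta$. This gives $M|t-t_j|_\T\le C\sqrt\eta$ and $P(t)=a_j^W+O(\sqrt\eta)$. Once all atoms are found, $|P|\le C\eta$ at the available points and the search stops.
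\end{proof}

\subsection{The runs probe the whole amplifier}

Put $F(\theta):=\sum_j\rho_j\cos\theta_j$. For a scale $h>0$ we define two kinds of \emph{targets} $(s^*,\theta^*)$.
\begin{itemize}
\item \emph{Grid targets:} $s^*=0$ and $\theta_j^*=\arccos x$ for all $j$, where $x\in h\Z\cap[-0.95,0.95]$. Here $F(\theta^*)=x$.
\item \emph{Test targets:} $s^*\in\{0,1\}$ and $\cos\theta_j^*=\frac14(\epsilon_j-\sum_l\rho_l\epsilon_l)$ for some $\epsilon\in\{\pm1\}^S$, with any signs of the $\sin\theta^*_j$. Here $F(\theta^*)=0$.
\end{itemize}
A time $k$ \emph{hits} a target if
\[
|k/M-s^*|\le0.01,\qquad \|\theta_k-\theta^*\|_\infty\le0.01\ \ (\mathrm{mod}\ 2\pi),\qquad|x_k-F(\theta^*)|\le h .
\]
The data are \emph{$h$-rich} if, for every target and every pattern, some long run with that pattern starts at a time that hits the target. This property does not involve the circuit.

\begin{lemma}\label{lem:rich}
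If $h\le\rho_0/1000$ and $m\ge200$, the data fail to be $h$-rich with probability at most $C/(Mh^2)+Ch^{-1}e^{-cmh}$.
\end{lemma}

\begin{proof}
Fix a target and a pattern. On the box $\|\theta-\theta^*\|_\infty\le0.01$ we have $0.3\rho_0\le|\partial F/\partial\theta_1|\le1$. So whenever $\theta_2,\dots,\theta_S$ are within $\rho_0/1000$ of their target values, an interval of values of $\theta_1$ of length at least $h$ stays in the box and satisfies $|F(\theta)-F(\theta^*)|\le h$. Hence a uniform $\theta$ meets the last two conditions for a hit with probability at least $ch$.

The vectors $\theta_k=\alpha-2\pi kt$ are uniform modulo $2\pi$ and pairwise independent. At least $cM$ times $k$ lie in the first half of a block and satisfy $|k/M-s^*|\le0.01$. By Chebyshev's inequality, at least $cMh$ of them hit the target, except with probability $C/(Mh)$.

Condition on such a $\mu$. If block $\ell$ contains $N_\ell$ of these hitting times, then run $\ell$ starts at one of them with the given pattern with probability $2^{-n}N_\ell/\lambda$. The blocks are independent, so all fail with probability at most $e^{-cmh}$. A union bound over the $O(1/h)$ targets and patterns finishes the proof.
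\end{proof}

Let $V_\ell$ be the true output of the first stage of a long run $\ell$. The next lemma explains the offsets. They make first stages sample $p_\omega$ on a whole neighborhood of every point at which a later stage can use it. We thereby avoid the instability of approximation near the ends of an interval from evenly spread samples \cite{ptk}.

\begin{lemma}\label{lem:probe}
There is $r\in(0,0.02]$, depending only on $K$, such that the following holds for $h$-rich data when $h$ and $\eta$ are sufficiently small. Let $(X,\omega,V)$ be a plain stage.
\begin{itemize}
\item[(a)] Every point of $[V-2r,V+2r]$ is within $C(h+\sigma)$ of $V_\ell$ for some long run $\ell$. For Encoder B the run can be chosen with $\omega(\ell)=\omega$.
\item[(b)] If $X=0$, every test target is hit by the reset time of a long run with $\omega(\ell)=\omega$ and $|V_\ell-V|\le C(h+\sigma)$.
\end{itemize}
\end{lemma}

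\begin{proof}
If $|X|>0.92$, which is possible only for Encoder A, translate $X$ and $\omega$ together so that $\omega$ becomes a level nearest to zero. This preserves $X-\omega$ and the relation $X=G_\omega(V)+O(\sigma)$. We may therefore assume $|X|\le0.92$.

Let $w_1=X,w_2,\dots,w_n$ be the states of the stage, so that $|w_i-\omega_i|\le1.05\delta$. Choose the pattern with $o_i=3/20$ if $w_i\le\omega_i$ and $o_i=-3/20$ otherwise. Then $|w_i+\delta o_i-\omega_i|\le0.9\delta$.

Consider a long run with this pattern and $|x_{k_\ell}-X|\le r$. If its first $i-1$ digits agree with $\omega$, its $i$-th state differs from $w_i$ by at most $C(r+\sigma)$. This is less than $\delta/20$ for small $r$ and $\eta$. Whatever the comparator error, the number being rounded is then at distance less than $\delta$ from $\omega_i$. By induction, $\omega(\ell)=\omega$, and so $x_{k_\ell}=G_\omega(V_\ell)+O(\sigma)$.

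If $|v-V|\le2r$, then $|G_\omega(v)-X|\le2\kappa r+C\sigma\le r/2$. The grid targets provide a long run with our pattern and $|x_{k_\ell}-G_\omega(v)|\le2h\le r/2$. Since $G_\omega'\ge c$, this proves (a). For (b), richness provides a run with our pattern that hits the test target. It has $|x_{k_\ell}|\le h$, and the same argument applies.
\end{proof}

Interior values of an analytic function depend stably on dense samples. The sinc multiplier in the proof below is a classical device \cite{ht}.

\begin{lemma}\label{lem:interior}
Let $f$ be analytic with $|f|\le1$ on $|v|\le3/2$. Let $v_0\in[-1,1]$, $0<r\le1/4$ and $0<h\le r/400$. Suppose that every point of $I=[v_0-r,v_0+r]$ is within $h$ of a real point at which $|f|\le A$. Then
\[
\max\big(|f(v_0)|,\ 100h|f'(v_0)|\big)\le1.1A+R(h),\qquad R(h):=8\cdot2^{-r/(200h)} .
\]
If $f$ is a polynomial of degree at most $N_0$ and $h\le r/(200N_0^2)$, the term $R(h)$ can be omitted.
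\end{lemma}

\begin{proof}
Let $N=\lfloor r/(200h)\rfloor\ge2$, and let $T$ be the Taylor polynomial of degree $N-1$ of $t\mapsto f(v_0+t)$. The $i$-th Taylor coefficient is at most $2^i$ in modulus. Hence $|f(v_0+t)-T(t)|\le2^{1-N}$ for $|t|\le r$, and $|T(t)|\le2(|t|/r)^N$ for $|t|\ge r$. Define
\[
Q(t):=T(t)\Big(\frac{\sin(2t/r)}{2t/r}\Big)^N .
\]
Then $|Q(t)|\le2^{1-N}$ for real $|t|\ge r$. It follows that $|Q(t)|\le A+2^{1-N}$ whenever $v_0+t$ is one of the given points.

The function $Q$ is bounded on $\R$ and of exponential type at most $2N/r\le1/(100h)$. Bernstein's inequality gives $100h\|Q'\|_\infty\le\|Q\|_\infty$, with norms taken on $\R$. Therefore $\|Q\|_\infty\le A+2^{1-N}+\|Q\|_\infty/100$. Since $Q(0)=f(v_0)$ and $Q'(0)=f'(v_0)$, the first claim follows.

For a polynomial, Markov's inequality gives $\|f'\|_I\le(N_0^2/r)\|f\|_I\le\|f\|_I/(200h)$ for the supremum norms on $I$. Every point of $I$ is within $2h$ of one of the given points lying in $I$. Hence $\|f\|_I\le A+\|f\|_I/100$, which proves the second claim.
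\end{proof}

\subsection{Refinement is a contraction}

Define the error of an estimate by
\[
\operatorname{err}(\hat\xi,\hat p):=\max\Big(\|\hat\xi-\xi\|,\ \sup_{(X,\omega,V)\text{ plain}}|\hat p_\omega(V)-p_\omega(V)|\Big).
\]

\begin{lemma}\label{lem:contract}
There are $E_0,c_0>0$ and $C_0\ge1$ such that the following holds for $h$-rich data when $h\ge1/m$ and $\eta$ are sufficiently small. Let $\tau:=\sigma+\kappa^{J-1}+e^{-c_0/h}$. If $\tau\le E\le E_0$, $\hat p\in\calP$ and $\operatorname{err}(\hat\xi,\hat p)\le E$, then
\[
\operatorname{err}(\xi^+,p^+)\le0.9E+C_0\tau .
\]
In the polynomial case this holds with $\tau=\sigma+\kappa^{J-1}$, provided that $h$ is also small in terms of $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: the residual.} By Lemma~\ref{lem:stage}, the true stage outputs of a long run satisfy $V^i=G_{\omega^{i+1}}(V^{i+1})-\iota x_{k_\ell+in}+O(\sigma)$. Stage $i+1$ is plain and $\hat G_{\omega^{i+1}}$ is $\kappa$-Lipschitz. Comparing with \eqref{eq:back} gives $|\hat V^i-V^i|\le\kappa|\hat V^{i+1}-V^{i+1}|+2E+C\sigma$, and hence
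\begin{equation}\label{eq:Verr}
|\hat V_\ell-V_\ell|\le\frac{2E+C\sigma}{1-\kappa}+\kappa^{J-1}.
\end{equation}

Insert the true pair $(\xi,p)$ into the objective of \eqref{eq:LP}. The linearization error is $O(E^2)$, and $x_{k_\ell}=G_{\omega(\ell)}(V_\ell)+O(\sigma)$. Truncating $p$ at degree $m$ makes the pair feasible and costs at most $2^{-m}$. Since $2\kappa/(1-\kappa)=2/39$, both $(\xi,p)$ and $(\xi^+,p^+)$ have objective value at most
\[
\epsilon:=\tfrac2{39}E+CE^2+C\tau .
\]
Put $\zeta=(\gamma,b,b'):=\xi^+-\xi$, $f_\omega:=p_\omega^+-p_\omega$ and $L_\ell:=\nabla x_{k_\ell}(\hat\xi)\cdot\zeta$. Subtracting the two residuals gives
\begin{equation}\label{eq:resid}
\big|L_\ell-f_{\omega(\ell)}(\hat V_\ell)\big|\le2\epsilon\qquad\text{for every long run }\ell .
\end{equation}
Note that $\sum_j\gamma_j=0$, and that $|f_\omega|\le16\eta\le1$ on $|v|\le3/2$.

\emph{Step 2: a change of $\mu$ is not a function of the sample value.} Define
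\[
L(s,\theta):=\sum_j\gamma_j\cos\theta_j-\sum_j\rho_j\big((1-s)b_j+sb_j'\big)\sin\theta_j .
\]
Then $\nabla x_k(\xi)\cdot\zeta=L(k/M,\theta_k)$. If $E_0$ is small, this number at $k=k_\ell$ differs from $L_\ell$ by at most $0.02\|\zeta\|$. In particular $|L_\ell|\le1.1\|\zeta\|$, and \eqref{eq:resid} gives
\begin{equation}\label{eq:A}
|f_{\omega(\ell)}(\hat V_\ell)|\le A:=1.1\|\zeta\|+2\epsilon .
\end{equation}

We choose a test target as follows. Take $\epsilon_j$ with $\epsilon_j\gamma_j=|\gamma_j|$. Take $s^*=0$ if the maximum in $\|\zeta\|$ is attained by $b$, and $s^*=1$ otherwise. Give $\sin\theta_j^*$ the sign opposite to that of $(1-s^*)b_j+s^*b_j'$. Since $\sum_j\gamma_j=0$, we have $\sum_j\gamma_j\cos\theta_j^*=\frac14\sum_j|\gamma_j|$. Also $|\sin\theta_j^*|\ge\sqrt3/2$. Hence $L(s^*,\theta^*)\ge\|\zeta\|/4$.

Adding $\pi$ to every $\theta_j^*$ gives a second test target, at which $L\le-\|\zeta\|/4$. Between a target and a time that hits it, $L$ changes by at most $0.03\|\zeta\|$. Fix a plain stage $(0,\omega_*,V_*)$. By Lemma~\ref{lem:probe}(b), there are long runs $\ell,\ell'$ with first word $\omega_*$, with $V_\ell$ and $V_{\ell'}$ within $C(h+\sigma)$ of $V_*$, and with
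\begin{equation}\label{eq:gap}
L_\ell-L_{\ell'}\ge\tfrac25\|\zeta\| .
\end{equation}

\emph{Step 3: stability.} By \eqref{eq:Verr} and $\tau\le E$, Lemma~\ref{lem:probe} remains true with $\hat V_\ell$ in place of $V_\ell$ and $h':=C(h+E)$ in place of $C(h+\sigma)$. We may assume $h'\le r/400$. By \eqref{eq:A} and Lemma~\ref{lem:interior}, every plain stage $(X,\omega,V)$ satisfies
\begin{equation}\label{eq:f}
\max\big(|f_\omega(v)|,\ 100h'|f_\omega'(v)|\big)\le1.1A+R(h')\qquad\text{for }|v-V|\le r .
\end{equation}
For Encoder A we have used here that $f_\omega$ does not depend on $\omega$.

The points $\hat V_\ell,\hat V_{\ell'}$ from Step 2 lie within $h'$ of $V_*$. Combining \eqref{eq:resid}, \eqref{eq:gap} and \eqref{eq:f},
\[
\tfrac25\|\zeta\|\le4\epsilon+\big|f_{\omega_*}(\hat V_\ell)-f_{\omega_*}(\hat V_{\ell'})\big|\le4\epsilon+\tfrac1{50}\big(1.21\|\zeta\|+2.2\epsilon+R(h')\big).
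\]
Thus $\|\zeta\|\le11\epsilon+R(h')/10$. Substituting this into \eqref{eq:f} yields
\[
\operatorname{err}(\xi^+,p^+)\le16\epsilon+2R(h')\le\tfrac{32}{39}E+CE^2+C\tau+Ce^{-c/E}+Ce^{-c/h}.
\]
Since $32/39<0.9$, the claim follows when $E_0$ and $c_0$ are small.

In the polynomial case $p\in\calP$, so there is no truncation, and each $f_\omega$ has degree at most $d^n$. If $E\le h$ and $h$ is small in terms of $d$, then Lemma~\ref{lem:interior} lets us omit $R(h')$. If $E>h$, then $R(h')\le Ce^{-c/E}$. In both cases the term $e^{-c/h}$ disappears.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta$ so small that the lemmas apply, that $2\eta$ and the bound $C\sqrt\eta$ of Lemma~\ref{lem:init} are at most $E_0$, and that $20C_0\eta\le E_0$. Put $h=C_1\log M/m$, with $C_1$ so large that the second term in Lemma~\ref{lem:rich} is $O(1/M)$. If $m/\log M$ and $\lambda$ are large enough, then $h$ is as small as required and $10C_0\tau\le E_0$.

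With the stated probability, the data are $h$-rich and the conclusion of Lemma~\ref{lem:init} holds. The initial error is then at most $E_0$. The numbers $E_{i+1}:=0.9E_i+C_0\tau$ stay in $[\tau,E_0]$, so by Lemma~\ref{lem:contract} they bound the successive errors. Finally $E_\lambda\le0.9^\lambda E_0+10C_0\tau$, which gives both claims.
\end{proof}

The error we have controlled includes every plain stage, whether or not it occurred in the data. So Encoder B is now calibrated for inputs with no structure at all.

\begin{corollary}\label{cor:cal}
For Encoder B, on the event of Theorem~\ref{thm:main}, let $\hat p$ be the final estimate. Suppose that the real channel later converts an arbitrary $x\in[-0.9,0.9]$ in a run of $nJ$ steps without offsets. Then \eqref{eq:back} produces a number $\hat G_{\omega^1}(\hat V^1)$ whose distance from $x$ is at most a constant times the right side of \eqref{eq:main}.
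\end{corollary}

\begin{proof}
All stages of this run are plain, so the distance is at most $\kappa|\hat V^1-V^1|+E_\lambda+C\sigma$. Now apply \eqref{eq:Verr}.
\end{proof}

For $S=1$, this says that one sinusoid of known amplitude, with random and unknown frequency and phase, calibrates the converter.

\section{A lower bound for the one-bit encoder}
\label{sec:lower}

The square root in the exponent reflects a conflict. Accuracy $e^{-L}$ calls for runs of length about $L$. At that accuracy an analytic function has about $L$ free parameters, so about $L$ such runs are needed. For Encoder B, the conjugation \eqref{eq:conj} turns this count into a proof.

\begin{theorem}\label{thm:lower}
Consider Encoder B, let $0<\eta\le10^{-3}$, and let $\mu$ be random as in Theorem~\ref{thm:main}. Choose the reset times and offsets $|o_k|\le3/20$ by any rule that uses only earlier output bits and independent randomness. Take any decoder that returns $S$ locations. If $M$ is sufficiently large, then with probability at least $1-CM^{-1/2}$ there are $(\eta,0)$-admissible circuits for which, under every labeling,
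\[
\max_j|\tilde t_j-t_j|_\T\ge\exp\big(-C\sqrt{M\log M}\big).
\]
\end{theorem}

\begin{proof}
Fix the randomness of the rule and of the decoder. Call $\mu$ \emph{regular} if the $M$ numbers $\operatorname{Re}y_k$ are $M^{-5}$-separated, and so are the numbers $\operatorname{Im}y_k$. For $k\ne l$, the phases $\theta_k$ and $\theta_l$ are independent and uniform, and $\rho_1\cos\theta_{k,1}$ falls in a given interval of length $2M^{-5}$ with probability $O(M^{-5/2})$. The same holds for the sine. So $\mu$ is regular with probability $1-O(M^{-1/2})$.

Put $L=\sqrt{M\log M}$ and $\epsilon=e^{-8L}$. Let $\mu$ be regular, and let $\mu'$ be obtained from it by shifting $t_1$ by $s$, where $|s|\le\epsilon/(2\pi M)$. Then $|y_k'-y_k|\le\epsilon$ for all $k<M$. We claim that some admissible circuits produce from $\mu'$ exactly the bits that the ideal circuits produce from $\mu$. The resets and offsets then coincide as well. It suffices to treat the real channel.

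In the ideal output, at most $N\le M/L$ runs have length greater than $L$. Let $p$ be the Lagrange polynomial with $p(x_k)=x_k'-x_k$ at their reset times, or $p=0$ if $N=0$. By regularity, on $|w|\le6$ and for large $M$,
\[
|p(w)|\le N\epsilon\,(7M^5)^N\le e^{-2L}.
\]
Set $\Gamma(w)=w+p(w)$. By Rouch\'e's theorem, $\Gamma$ has an analytic inverse on $|w|<4$ that is within $e^{-2L}$ of the identity. The branches \eqref{eq:conj} correspond to the distortions
\[
\varphi_q(u)=\Gamma\circ\Phi_q\circ\Gamma^{-1}(q+u/\beta)-u ,
\]
and these are bounded by $3e^{-2L}\le\eta$ on $|u|<3$.

Drive these branches from $x_k'$ with the digits of the ideal run that starts at time $k$. If $w_{k+i}$ denotes the ideal state, the new state is
\[
w'_{k+i}=\Gamma\Big(w_{k+i}+\beta^i\big(\Gamma^{-1}(x_k')-x_k\big)\Big).
\]
For a run longer than $L$, we have $\Gamma^{-1}(x_k')=x_k$. For any other run, the term containing $\beta^i$ is at most $2\beta^Le^{-2L}$ in modulus. In both cases $|w'_{k+i}-w_{k+i}|\le\delta/20$. The admissible comparator errors $e_{k+i}=(w_{k+i}-w'_{k+i})/\delta$ therefore reproduce the digits. This proves the claim.

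Call a measure \emph{good} if, for all $(\eta,0)$-admissible circuits, the decoder finds its locations to within $\epsilon^2$ under some labeling. Suppose that $\mu$ is regular and that both $\mu$ and $\mu'$ are good. By the claim, a single output approximates both. Comparing the sums of the locations modulo one gives $|s|\le2S\epsilon^2$.

Now fix all parameters except $t_1$, and divide $\T$ into $\lceil2\pi M/\epsilon\rceil$ equal arcs. In each arc, the values of $t_1$ for which $\mu$ is both regular and good form a set of diameter at most $2S\epsilon^2$. Hence $\mu$ is regular and good with probability $O(M\epsilon)$, and the theorem follows.
\end{proof}

\end{document}
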